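# On the Memory of Private Frank-Wolfe: Curvature and the Privacy of the Last Iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the privacy loss of noisy Frank-Wolfe with a constant learning rate must grow with the iteration count when only the last iterate is released. The answer depends on the constraint set. For a semialgebraic convex body, privacy holds uniformly in time if and only if the extreme points do not lie on finitely many parallel hyperplanes. It holds on every strongly convex set in dimension at least two, even for non-convex losses, and it fails on every polytope, even for linear losses. For convex smooth losses on a curved set, running forever with a small learning rate $\eta$ costs as much privacy as $\Theta(1/\eta)$ iterations. On Euclidean balls, we prove this bound up to a logarithm with absolute constants, at the learning rate of the accelerated Frank-Wolfe method.

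## 1 Introduction

Gradient perturbation is a standard route to differentially private optimization. Talwar et al. [24] combined it with the Frank-Wolfe method. Marchis and Loh [19] observed that on a strongly convex set, with gradients bounded away from zero, a constant learning rate needs far fewer iterations. They turn this into a statistical gain, because composition requires a noise variance proportional to the iteration count $T$.

Their algorithm, however, releases only its last iterate, and a constant learning rate gives old updates geometrically small weight. This raises the question of whether those updates must be paid for at all. Does private Frank-Wolfe forget?

In Section 3, we show that curvature decides the matter. Without curvature, the last iterate stores the history of the run in its digits. With curvature, recent updates erase older ones. In Section 4, we determine how long the erasure takes.

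| Setting | Sample size for $(\epsilon,\delta)$-DP | Optimal? |
|---|---|---|
| Any set, composition | $\frac{L}{\sigma\epsilon}\sqrt{T\log(1/\delta)}$ | In $T$, on polytopes, for all but countably many $\eta$ (Theorem 2) |
| Curved set, any loss | Independent of $T$ (Theorem 1) | In $T$ |
| Curved set, convex smooth loss | $\frac{B}{\epsilon}\sqrt{\log(1/\delta)/\eta}$ (Theorem 3) | In $\eta$ and $\epsilon$ (Proposition 2) |
| Euclidean ball, under the conditions of Theorem 4 | $\widetilde O\big(\frac{L}{\sigma\epsilon\sqrt\eta}\big)$ | Up to logarithms (Proposition 2) |

*Table 1: Gradient bound $L$, noise level $\sigma$, learning rate $\eta$. The constant $B$ does not depend on $T,\eta,\epsilon,\delta$.*

The closest earlier work concerns privacy amplification by iteration [14]. Time-uniform guarantees for noisy gradient descent are known for strongly convex losses [10], and on bounded domains for convex [2] and non-convex losses [5]. These arguments use Gaussian noise added to the iterate, and the shape of the domain plays no role. In Frank-Wolfe, the noise passes through a linear optimization oracle, so each update is singular with respect to Lebesgue measure and the arguments do not apply. We know of no earlier time-uniform guarantee for this method.

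On the negative side, Annamalai [3] designed a non-convex loss that writes the history of DP-SGD into its last iterate, and Mironov [20] showed that low-order floating-point digits can violate privacy. In our setting, the ideal algorithm records its own history. The mechanism is that of Bernoulli convolutions, which also arise for constant step size SGD [23].

Our results also cover sign descent, normalized gradient descent, and orthogonalized gradient descent with weight decay. These are Frank-Wolfe on the cube, the Euclidean ball, and the spectral norm ball, respectively [21, 25]. Private orthogonalized methods have been analyzed by composition [17]. We find that, without momentum, the last two methods forget and the first does not.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and take $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants, while $B,b$ denote positive constants depending on stated parameters. All may change from line to line.

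### 2.1 Preliminaries on Optimization

Let $\mathcal C\subset\mathbb R^p$ be a convex body, i.e., compact and convex with nonempty interior. Let $h(y)=\max_{x\in\mathcal C}\langle y,x\rangle$. For almost every $y$, the maximizer is the unique extreme point $v(y)=\nabla h(y)$.

Let $F(\theta)=\frac1n\sum_i\mathcal L(\theta,z_i)$, where the loss is differentiable and $\|\nabla\mathcal L(\theta,z)\|\le L$ on $\mathcal C$. If $F'$ comes from a neighboring dataset, which differs in one record, then $\|\nabla F-\nabla F'\|\le\Delta:=2L/n$ on $\mathcal C$.

Fix a data-independent $\theta_0\in\mathcal C$ and $\eta\in(0,1)$, and set $\lambda=1-\eta$. We study

$$y_t=-\nabla F(\theta_t)+\sigma\xi_t,\qquad v_t=v(y_t),\qquad \theta_{t+1}=\lambda\theta_t+\eta v_t,\tag{1}$$

with $\xi_t$ i.i.d. $N(0,I_p)$. This is Algorithm 3 of [19], with the noise level $\sigma$ left free. We denote its transition kernel by $P_F$.

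### 2.2 Preliminaries on Differential Privacy

Two laws are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$, and vice versa. An output is $(\epsilon,\delta)$-DP if its laws on neighboring datasets are $(\epsilon,\delta)$-close.

**Definition 1.** Frank-Wolfe *forgets* on $\mathcal C$ at learning rate $\eta$ if, for all $L,\sigma,\epsilon,\delta$, there is $n_0$ such that $\theta_T$ is $(\epsilon,\delta)$-DP for all $n\ge n_0$, all losses, all $\theta_0$, and all $T$.

**Lemma 1** (Composition [9]). *Consider two adaptively generated sequences. Suppose that, given any common history, their $t$-th terms either have log-likelihood ratio at most $a_t$ in absolute value, or are Gaussian with covariance $\sigma_t^2I_p$ and means at most $a_t\sigma_t$ apart. If $\mu:=(\sum_ta_t^2)^{1/2}\le\epsilon/(3\sqrt{\log(1/\delta)})$, the laws of the sequences are $(\epsilon,\delta)$-close.*

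Let $\mathrm{mix}_F(m)=\sup_{\theta,\theta'\in\mathcal C}\mathrm{TV}(P_F^m(\theta),P_F^m(\theta'))$, which is submultiplicative in $m$. We use a simple form of the principle that mixing amplifies privacy [7, 5].

**Lemma 2.** *If $\mathrm{mix}_F(m),\mathrm{mix}_{F'}(m)\le\delta/8$ and $\sqrt m\,\Delta/\sigma\le\epsilon/(3\sqrt{\log(2/\delta)})$, then the two laws of $\theta_T$ are $(\epsilon,\delta)$-close for all $T$.*

Indeed, Lemma 1 gives $(\epsilon,\delta/2)$-closeness for $T\le m$. For $T>m$, each law is within $\delta/8$ of the corresponding law of $\theta_m$, and $\delta/2+(1+e)\delta/8\le\delta$.

### 2.3 Curved and Layered Sets

By Alexandrov's theorem, $v$ has a symmetric derivative $\nabla^2h$ almost everywhere [22, Theorem 13.51].

**Definition 2.** The body $\mathcal C$ is *curved* if no $u\ne0$ satisfies $\nabla^2h(y)u=0$ for almost every $y$. It is *layered* in the direction of a unit vector $u$ if $\langle u,\cdot\rangle$ takes finitely many values on its extreme points.

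Polytopes and cylinders are layered. Recall that $\mathcal C$ is $\alpha$-strongly convex if it contains the ball of radius $\gamma(1-\gamma)\frac\alpha2\|x-x'\|^2$ around $\gamma x+(1-\gamma)x'$, for all $x,x'\in\mathcal C$ and $\gamma\in[0,1]$. The next lemma is proved in Appendix A.

**Lemma 3.**

*(a) A semialgebraic convex body is curved if and only if it is not layered.*

*(b) For $p\ge2$, strongly convex bodies, spectral norm balls, and nuclear norm balls are curved.*

## 3 When Frank-Wolfe Forgets

The results of this section are proved in Appendix B.

### 3.1 Curved Sets

**Theorem 1.** *If $\mathcal C$ is curved, Frank-Wolfe forgets at every learning rate. Specifically, $\theta_T$ is $(\epsilon,\delta)$-DP for all $T$ once $n\ge B\log(1/\delta)/\epsilon$, where $B=B(\mathcal C,\eta,L/\sigma)$.*

The proof uses only boundedness of the gradients, so it also covers clipped gradients.

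### 3.2 Layered Sets

**Theorem 2.** *Let $\mathcal C$ be layered in direction $u$, and let $\mathcal L(\theta,z)=-z\langle u,\theta\rangle$ with $z\in\{0,L\}$.*

*(a) For every $\eta$, if $L/\sigma\ge B(\mathcal C,\eta)$, then for every $n$ there are neighboring datasets with $\mathrm{TV}(\theta_T,\theta'_T)\to1$ as $T\to\infty$.*

*(b) For all but countably many $\eta$, and whenever $n\ge L/\sigma$, the datasets $(0,\dots,0)$ and $(L,0,\dots,0)$ satisfy*
$$\mathrm{TV}(\theta_T,\theta_T')\ge1-B(\mathcal C)\frac{n^2\sigma^2}{L^2T}.$$

Thus, on the $\ell_1$-ball of [24], for example, the scaling $\sigma\gtrsim L\sqrt T/n$ is necessary for (1) at these learning rates, although only $\theta_T$ is released. Combining the two theorems with Lemma 3 gives our characterization.

**Corollary 1.** *Let $\mathcal C$ be a semialgebraic convex body and let $\eta\in(0,1)$. Frank-Wolfe forgets if and only if the extreme points of $\mathcal C$ do not lie on finitely many parallel hyperplanes.*

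For instance, it forgets on a group Lasso ball exactly when no group is a singleton.

**Remark 1.** On the cube and the $\ell_1$-ball, for every loss and every rational $\eta\ne1/2$, the last iterate determines the entire trajectory. Two trajectories with the same endpoint would make $\lambda$ a root of a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$, which the rational root theorem excludes. This statement and Theorem 2 concern exact outputs. Theorem 3(b) treats outputs of limited precision.

### 3.3 Comparisons

Strong convexity cannot be weakened to strict convexity, and Corollary 1 does not extend to all convex bodies.

**Proposition 1.** *For rational $\eta$, the bodies on which Frank-Wolfe does not forget contain a dense $G_\delta$ set in the Hausdorff metric. In particular, they include strictly convex bodies with $C^1$ boundary.*

**Remark 2.** The guarantees of [10, 2] are stated in Rényi divergence. Theorem 1 has no analogue covering all Rényi orders. Take a planar lens, which is strongly convex, and start at a corner $x$. For suitable linear losses, the event $\{\theta_T=x\}$ has probabilities $q^T$ and $q'^T$ on neighboring datasets, with $q>q'$. The divergence of order $a$ is then at least $\frac{T}{a-1}\log(q^aq'^{1-a})$, which is unbounded when $a$ is large.

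## 4 The Length of the Memory

The results of this section are proved in Appendix C.

### 4.1 Upper Bound

**Theorem 3.** *Suppose all empirical risks are convex and $\beta$-smooth on $\mathbb R^p$. There are $B,b$, depending only on $(\mathcal C,L/\sigma,\beta/\sigma)$, such that the following hold when $\eta\log^3\frac1{\eta\delta}\le b\epsilon^2$.*

*(a) If $\mathcal C$ is curved, then $\theta_T$ is $(\epsilon,\delta)$-DP for all $T$ once*
$$n\ge\frac B\epsilon\sqrt{\frac{\log(1/\delta)}{\eta}}.$$

*(b) For any convex body and any $\tau>0$, the output $\theta_T+N(0,\tau^2I_p)$ is $(\epsilon,\delta)$-DP for all $T$ once*
$$n\ge\frac B\epsilon\sqrt{\frac{\log(1/\delta)\log(e+\sqrt\eta/\tau)}{\eta}}.$$

Part (a) is the composition bound with $T$ replaced by $O(1/\eta)$, with no additional logarithm. Part (b) says that without curvature, each further bit of output precision costs at most $O(1/\eta)$ further iterations.

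### 4.2 Lower Bound

**Proposition 2.** *Let $\epsilon\le c$, $\delta\le\epsilon^2$, $T\ge1/\eta$, and $n\ge\max\{2,L/\sigma\}$. If $\theta_T$ is $(\epsilon,\delta)$-DP for the loss $-\langle z,\theta\rangle$ with $\|z\|\le L$, then*
$$n\ge b(\mathcal C)\frac{L}{\sigma\epsilon\sqrt\eta}.$$
*For Euclidean balls with $p\ge2$, the constant is absolute, and the bound already holds on datasets with $\|\nabla F\|\ge r$, for any $r\le L/2$.*

### 4.3 Euclidean Balls

The constants in Theorem 3 may be very large in high dimensions. On the balls used in [19], we obtain absolute constants at the price of a logarithm.

**Theorem 4.** *Let $\mathcal C$ be the Euclidean ball of radius $D$ centered at $0$, with $p\ge2$. Let $\eta\le1/4$ and $\Lambda=\eta^{-1}(p+(L+\beta D)/\sigma)$. Suppose each of two neighboring empirical risks is convex and $\beta$-smooth on $\mathbb R^p$, and satisfies one of the following:*

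*(i) $\|\nabla F\|\ge r$ on $\mathcal C$, where $\kappa:=\beta D/r\ge1$, $\eta\le1/(4\kappa)$, and $\sigma\sqrt{p+\log\Lambda}\le cr\kappa^{-3/2}$.*

*(ii) $F$ is quadratic, $\eta\le\sigma\sqrt p/(10\beta D)$, and $p\ge C\log\Lambda$.*

*Then the two laws of $\theta_T$ are $(\epsilon,\delta)$-close for all $T$, provided*
$$\sigma^2\ge\frac{CL^2\log(\Lambda/\delta)\log(1/\delta)}{\eta n^2\epsilon^2}.\tag2$$
*Under (i), we also have*
$$\mathbb E F(\theta_T)-\min_{\mathcal C}F\le2LD(1-\eta/2)^T+\frac{6Dp\sigma^2}{r}.\tag3$$

**Remark 3.** Condition (i) allows the learning rate $1/(4\kappa)$ of [19]. It depends on the data, so it gives privacy on the class of datasets satisfying it. Since $\min_{\mathcal C}\|\nabla F\|$ has sensitivity $\Delta$, the condition can be checked by propose-test-release [12]. Condition (ii) covers least squares with bounded data and needs no lower bound on the gradient.

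### 4.4 Comparisons

The variance in [19] is $\widetilde\Theta(L^2T/(n\epsilon)^2)$. At their horizon $T\asymp\eta^{-1}\log n$, it agrees with (2) up to logarithms. The new conclusion is that every further iteration is free, so $T$ need not be known when the noise is calibrated. By Proposition 2, acceleration still reduces the required noise, because it permits a larger $\eta$.

For $\kappa\asymp1$, $\eta=1/(4\kappa)$, and large $T$, the bound (3) is $\widetilde O(DL^2p/(rn^2\epsilon^2))$, compared with $\widetilde O(LD\sqrt p/(n\epsilon))$ in [19]. This improvement comes from the utility analysis alone. Rates quadratic in $1/(n\epsilon)$ are known for other algorithms under growth conditions [4].

## 5 Conclusion

We have characterized the semialgebraic sets on which private Frank-Wolfe forgets, and shown that its memory on curved sets has order $1/\eta$ for convex smooth losses. We do not know whether curvature is necessary for general convex bodies, or whether the factor $\log(\Lambda/\delta)$ in (2) can be reduced. Explicit constants for the spectral norm ball, and an extension to momentum, also remain open.

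## Appendix A: Auxiliary Results

Dividing the loss by $\sigma$, we take $\sigma=1$ throughout the appendices.

### A.1 Proof of Lemma 3

(a) If $\mathcal C$ is layered in direction $u$, then $\langle u,v\rangle$ takes finitely many values. Its derivative $\nabla^2h\,u$ therefore vanishes wherever it exists.

Conversely, suppose $\nabla^2h\,u=0$ almost everywhere. The semialgebraic function $h$ is $C^2$ on a dense open semialgebraic set $O$, which has finitely many components. Hence $\langle u,v\rangle$ maps $O$ into a finite set $A$. The compact set $\{x\in\mathcal C:\langle u,x\rangle\in A\}$ has support function $h$ on $O$, and so everywhere. Its convex hull is thus $\mathcal C$, and it contains every extreme point.

(b) Letting $\gamma\to0$ in the definition of strong convexity gives $\langle y,v(y)-x\rangle\ge\frac\alpha2\|y\|\|v(y)-x\|^2$ for $x\in\mathcal C$. Adding two such inequalities yields
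$$\|v(y)-v(y')\|\le\frac{2\|y-y'\|}{\alpha(\|y\|+\|y'\|)}.$$
So $v$ is locally Lipschitz on the connected set $\mathbb R^p\setminus\{0\}$. If $\nabla^2h\,u=0$ almost everywhere, then $\langle u,v\rangle$ is constant. This gives $h(u)=-h(-u)$, and hence $u=0$.

For the matrix balls, the subspace of such $u$ is invariant under left and right orthogonal multiplication. This action is irreducible, so the subspace is $\{0\}$ or $\mathbb R^p$. In the latter case, the proof of (a) makes $\mathcal C$ a polytope, contradicting its infinite symmetry group. ∎

### A.2 The Law of the Oracle

Let $\nu_g$ be the law of $v(g+\xi)$. Set $\bar h(g)=\mathbb Eh(g+\xi)$ and $\phi(g)=\nabla\bar h(g)=\mathbb Ev(g+\xi)$.

**Lemma 4.** *For $\|g\|,\|g'\|\le L$, we have $|\log(d\nu_g/d\nu_{g'})|\le B(p,L)\|g-g'\|$. Moreover, $\nabla\phi$ is bounded, Lipschitz, and positive definite.*

*Proof.* The direction of $g+\xi$ has a positive density on the sphere, jointly smooth in $g$ and the direction. Since $v$ depends only on the direction, compactness gives the first claim. Since $v$ is bounded, differentiating the Gaussian density bounds all derivatives of $\phi$. Finally,
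$$u^\top\nabla\phi(g)u=\mathbb E[\langle u,\xi\rangle\langle u,v(g+\xi)\rangle]>0\quad\text{for }u\neq0,$$
because $\langle u,v\rangle$ increases from $-h(-u)$ to $h(u)$ along lines in direction $u$. ∎

Let $S_m=\sum_{j<m}\lambda^jV_j$, with $V_j$ i.i.d. from $\nu_0$.

**Lemma 5.** *Let $\mathcal C$ be curved and $\lambda_*\in(0,1]$. There are a ball $U$ and $b>0$ such that $\mathrm{Law}(S_{2p})\ge b\,\mathrm{Leb}|_U$ for all $\lambda$ near $\lambda_*$.*

*Proof.* By curvature, the range of $\nabla^2h(\xi)$ leaves any given proper subspace with positive probability. Hence the ranges of $p$ independent copies span $\mathbb R^p$ with positive probability.

By Whitney's theorem [13, 3.1.16], an almost everywhere approximately differentiable map agrees with a $C^1$ map outside a set of arbitrarily small measure. The derivatives agree almost everywhere on the set of agreement. We may therefore choose a $C^1$ map $G$, a set $E$ on which $G=v$, and a density point $\mathbf y^*$ of $E^p$ at which the ranges of the matrices $\nabla G(y_j^*)$ span $\mathbb R^p$.

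The map $\Phi_\lambda(\mathbf y)=\sum_{j<p}\lambda^jG(y_j)$ is then a submersion at $\mathbf y^*$. Appending linear coordinates makes it a diffeomorphism on a fixed neighborhood of $\mathbf y^*$, for all $\lambda$ near $\lambda_*$, with inverse jointly $C^1$.

Restrict the Gaussian density to the part of $E^p$ in a small ball around $\mathbf y^*$. By change of variables, its image under $\Phi_\lambda$ has a nonzero, uniformly bounded density $f_\lambda$. Approximating the restricted density in $L^1$ by continuous functions shows that $\lambda\mapsto f_\lambda$ is continuous in $L^1$.

The law of $S_p$ dominates $f_\lambda$. Hence the law of $S_{2p}$ dominates the convolution of $f_\lambda$ with its image under $x\mapsto\lambda^px$. This convolution is a nonzero continuous function, and it depends continuously on $\lambda$ in the supremum norm. ∎

### A.3 A Contraction Inequality

**Lemma 6.** *Let $F$ be convex and $\beta$-smooth, let $J\succeq0$, and set $M=(J+I_p/(4\beta))^{-1}$ and $\|x\|_M^2=x^\top Mx$. Suppose $\|J'-J\|\le1/(4\beta)$ and $\eta(\sqrt{\beta\|J\|}+1/2)^2\le\lambda$. Then $G=\nabla F(\theta+x)-\nabla F(\theta)$ satisfies*
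$$\|\lambda x-\eta J'G\|_M^2\le\lambda\|x\|_M^2.$$

*Proof.* We have $\|J'-M^{-1}\|\le1/(2\beta)$ and $\|Mx\|\le2\sqrt\beta\|x\|_M$. Since $\langle x,G\rangle\ge\|G\|^2/\beta$,
$$\langle Mx,J'G\rangle\ge\frac{\|G\|^2}\beta-\frac{\|x\|_M\|G\|}{\sqrt\beta}\ge\frac{\|G\|^2}{2\beta}-\frac{\|x\|_M^2}2.$$
Also $JMJ\preceq J$, so $\|J'G\|_M\le(\sqrt{\beta\|J\|}+1/2)\|G\|/\sqrt\beta$. Expand the square and use $\lambda^2+\lambda\eta=\lambda$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

By Lemma 4, the conditional law of $v_t$ dominates $b\nu_0$. Hence
$$P_F^m(\theta)\ge b^m\,\mathrm{Law}(\lambda^m\theta+\eta S_m).$$
Let $\rho$ be the radius of $U$ in Lemma 5, and choose $m\ge2p$ with $\lambda^m\operatorname{diam}(\mathcal C)\le\eta\rho/2$. For $\|x\|\le\rho/2$, the laws of $S_{2p}$ and $S_{2p}+x$ share a fixed positive mass. The same holds after adding the independent vector $S_m-S_{2p}$.

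Thus $\mathrm{mix}_F(m)\le1-b'$, with $b'>0$ independent of $F$. Submultiplicativity gives mixing to accuracy $\delta/8$ within $B\log(1/\delta)$ steps, and Lemma 2 applies. ∎

### B.2 Proof of Theorem 2

Let $A$ be the finite set of values of $\langle u,\cdot\rangle$ on the extreme points. If $i$ records equal $L$, the digits $X_t=\langle u,v_t\rangle\in A$ are i.i.d. Their law $\pi_i$ has mean $\langle u,\phi(iLu/n)\rangle$. Up to a known affine map and a reversal of the digits, $\langle u,\theta_T\rangle$ equals $Z_T=\sum_{t<T}\lambda^tX_t$.

(b) Exclude the countably many $\lambda$ that are roots of nonzero polynomials with coefficients in $A-A$. Then $Z_T$ determines the digits, and hence their average. By Lemma 4, the means of $\pi_0$ and $\pi_1$ differ by at least $b(\mathcal C)L/n$. Thresholding the average and applying Chebyshev's inequality proves the claim.

(a) We use Garsia's entropy [16] and Derriennic's subadditivity argument [11]. Let $q_{i,T}$ be the mass function of $Z_T$ under $\pi_i$. Since
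$$q_{i,T+T'}(x+\lambda^Tx')\ge q_{i,T}(x)\,q_{i,T'}(x'),$$
the nonnegative integrable process $-\log q_{i,T}(Z_T)$ is subadditive. By Kingman's theorem, $-T^{-1}\log q_{i,T}(Z_T)$ converges almost surely to a constant $e_i$.

This constant is at most the Shannon entropy of $\pi_i$, because $q_{i,T}(Z_T)\ge\prod_t\pi_i(X_t)$. As $L\to\infty$, the law $\pi_n$, which does not depend on $n$, concentrates at $h(u)$. Hence $e_n\to0$.

On the other hand, $\pi_0$ is nondegenerate by Lemma 4. Choose $k$ so that $\operatorname{diam}(A)\lambda^k/(1-\lambda^k)$ is less than the smallest gap in $A$. Given the digits with indices not divisible by $k$, the value $Z_T$ determines the others. Therefore $q_{0,T}\le(\max\pi_0)^{T/k}$ and $e_0>0$.

For $L\ge B(\mathcal C,\eta)$, we thus have $e_n<e_0$, so $e_{i+1}<a<a'<e_i$ for some $i,a,a'$. The set $K_T=\{q_{i+1,T}\ge e^{-aT}\}$ has at most $e^{aT}$ points, and its probability under $\pi_{i+1}$ tends to one. Its probability under $\pi_i$ is at most
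$$\mathbb P_i\big(q_{i,T}(Z_T)>e^{-a'T}\big)+e^{(a-a')T}\to0.\qquad∎$$

### B.3 Proof of Proposition 1

Fix $u$ and $L=1$, and use the datasets of Theorem 2(b). The laws of $\theta_T-\lambda^T\theta_0$ are weakly continuous in $\mathcal C$, since maximizers converge whenever the limiting maximizer is unique. Total variation is weakly lower semicontinuous. Hence $O_n=\{\mathcal C:\sup_T\mathrm{TV}(\theta_T,\theta'_T)>1/2\}$ is open.

Polytopes whose vertex heights $\langle u,x\rangle$ are linearly independent over $\mathbb Q$ are dense. On such a polytope, $Z_T$ determines each rational number $\sum_t\lambda^t\mathbf 1\{X_t=a\}$. By the rational root theorem, these numbers determine the digits. As in B.2, the polytope then lies in every $O_n$.

Baire's theorem makes $\bigcap_nO_n$ a dense $G_\delta$. On this set, $(0.1,0.1)$-DP fails at some $T$ for every $n$. The last assertion follows from Klee's theorem [18] that the strictly convex $C^1$ bodies are residual. ∎

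## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 3

We first couple the runs so that they stay close, and then close the remaining gap during the final iterations. This division follows the approach to gradient descent in [2], although both parts need different arguments here. Constants depend on $(\mathcal C,L,\beta)$.

**Lemma 7.** *On any convex body, run the chains for $F$ and $F'$ from $\theta_0$, coupling $v_t$ and $v_t'$ maximally at each step. If $\eta\le b$ and $R\ge\max\{B\Delta,\eta\}$, then for every $t$,*
$$\mathbb P(\|\theta_t'-\theta_t\|>R)\le B\eta^{-2}e^{-bR/\eta}.$$

*Proof.* We may assume $R\le\operatorname{diam}(\mathcal C)$, so that $\Delta$ is as small as needed. Steps 1 and 2 allow arbitrary starting points.

*Step 1: Localization.* We view the mean dynamics as a regularized conditional gradient method, as in [1, 6]. Let $\ell=\sup\|\nabla\phi\|$. The convex conjugate $\psi=\bar h^*$ is $1/\ell$-strongly convex, with domain in $\mathcal C$. Let $\bar\theta$ minimize $F+\psi$.

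For either chain, let $\bar v_t$ be the conditional mean of $v_t$. Starting from $w_0=\bar\theta$ and $N_0=0$, define
$$w_{t+1}=\lambda w_t+\eta\bar v_t,\qquad N_{t+1}=\lambda N_t+\eta(v_t-\bar v_t).$$
Then $\theta_t=w_t+N_t+\lambda^t(\theta_0-\bar\theta)$. Consequently, $\bar v_t$ minimizes $\langle\nabla F(w_t)-e_t,\cdot\rangle+\psi$ for some $e_t$ with $\|e_t\|\le B(\Delta+\|N_t\|+\lambda^t)$.

Let $E_t=(F+\psi)(w_t)-(F+\psi)(\bar\theta)$. For $\eta\beta\ell\le\lambda$, smoothness of $F$ and strong convexity of $\psi$ give
$$\begin{aligned}E_{t+1}&\le E_t+\eta\big[\langle\nabla F(w_t),\bar v_t-w_t\rangle+\psi(\bar v_t)-\psi(w_t)\big]\\&\le\lambda E_t+\eta\Big[\langle e_t,\bar v_t-\bar\theta\rangle-\frac{\|\bar v_t-\bar\theta\|^2}{2\ell}\Big]\le\lambda E_t+\frac{\eta\ell}2\|e_t\|^2.\end{aligned}$$
The second line compares $\bar v_t$ with $\bar\theta$ and uses convexity of $F$. Since $E_0=0$ and $\|w_t-\bar\theta\|^2\le2\ell E_t$, both chains satisfy
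$$\|\theta_t-\bar\theta\|\le B\big(\Delta+\max_{s\le t}\|N_s\|+\lambda^{t/2}\big).\tag4$$

*Step 2: One epoch.* For a small constant $b_0$, work on the event that $\|N_t\|,\|N'_t\|\le b_0$ for all $t\le m$. By Azuma's inequality in each coordinate, it fails with probability at most $Bme^{-b/\eta}$.

Set $d_t=\theta_t'-\theta_t$, $\zeta_t=N_t'-N_t$, and $x_t=d_t-\zeta_t$. Then
$$x_{t+1}=\lambda x_t-\eta J_t\big(\nabla F(\theta_t+x_t)-\nabla F(\theta_t)\big)+\eta f_t,\qquad\|f_t\|\le B(\Delta+\|\zeta_t\|),$$
where $J_t$ averages $\nabla\phi$ over the segment between $-\nabla F(\theta_t)$ and $-\nabla F(\theta_t+x_t)$.

Take $J=\nabla\phi(-\nabla F(\bar\theta))$. By (4), Lemma 6 applies with $J'=J_t$ once $t\ge B/\eta$. At earlier times, the first two terms expand $\|x_t\|_M$ by a factor of at most $1+B\eta$. Hence, for a constant $B_1\ge1$ independent of $m$,
$$\|d_t\|\le B_1\big(\lambda^{t/2}\|d_0\|+\Delta+\max_{s\le t}\|\zeta_s\|\big),\qquad t\le m.\tag5$$

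Choose $m=\lceil2\log(4B_1)/\eta\rceil$. Suppose $\|d_0\|\le\varrho$, where $8B_1\Delta\le\varrho\le2\operatorname{diam}(\mathcal C)$, and let $t_*$ be the first time that $\|d_t\|>2B_1\varrho$. Before $t_*$, the conditional probability that $v_t\ne v_t'$ is at most $B\varrho$.

Discarding increments from time $t_*$ onward, each $\zeta_s$ is thus a martingale sum with increments at most $B\eta$ and total conditional variance at most $B\eta\varrho$. Freedman's inequality gives $\|\zeta_s\|\le\varrho/(8B_1)$ for all $s\le\min\{m,t_*\}$, except with probability $Bme^{-b\varrho/\eta}$. By (5), outside an event of this order, $t_*>m$ and
$$\max_{t\le m}\|d_t\|\le2B_1\varrho,\qquad\|d_m\|\le\varrho/2.\tag6$$

*Step 3: All times.* Let $\varrho_*=R/(2B_1)$ and $j=\lceil\log_2(\operatorname{diam}(\mathcal C)/\varrho_*)\rceil$, so that $jm\le B\eta^{-2}$. If $t\ge jm$, apply (6) to the $j$ epochs ending at $t$, with $\varrho=2^j\varrho_*,\dots,2\varrho_*$. Otherwise, apply it to at most $j$ epochs starting from $d_0=0$, each with $\varrho=\varrho_*$. A union bound concludes the proof. ∎

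The next lemma splits off a smooth component of the noise, in the manner of Nummelin splitting and of [8].

**Lemma 8.** *Let $\mathcal C$ be curved, $\eta\le b$, and $m=2p\lceil1/\eta\rceil$. Suppose $\max\{\Delta,\|\theta-\theta'\|\}\le R\le b\epsilon\sqrt{\eta/\log(2/\delta)}$. Then $P_F^m(\theta)$ is within total variation $e^{-b/\eta}$ of a law that is $(\epsilon,\delta/2)$-close to $P_{F'}^m(\theta')$.*

*Proof.* Use $K=\lceil1/\eta\rceil$ blocks of length $k=2p$. A block maps $\theta$ to $\lambda^k\theta+\eta S$, where $S$ has law $Q_\theta$ under $F$ and $Q'_\theta$ under $F'$. Along a common sequence of oracle outputs, two iterates only get closer. Lemma 4, and Lemma 5 with $\lambda_*=1$, therefore give
$$Q_\theta\ge b\,\mathrm{Leb}|_U,\qquad\Big|\log\frac{dQ_\theta}{dQ'_{\hat\theta}}\Big|\le BR\quad\text{if }\|\theta-\hat\theta\|\le R.\tag7$$
Fix a Lipschitz function $0\le\chi\le b$, supported in the concentric ball of half the radius of $U$, with integral $q>0$.

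Alongside the $F$-chain, construct a process $\hat\theta$ started at $\theta'$. At the start of a block, let $d=\hat\theta-\theta$, and let $a$ be the projection of $-\lambda^kd/\eta$ onto the centered ball of radius $2R/q$. Draw $S\sim Q_\theta$, and mark the block with probability $\frac{d(\chi\,\mathrm{Leb})}{dQ_\theta}(S)$. Update $\theta$ using $S$. Update $\hat\theta$ using $\hat S=S+a$ if the block is marked, and $\hat S=S$ otherwise.

The gap $\|d\|$ never increases. Each mark reduces it by at least $2\eta R/q$, or to zero. The marks are independent Bernoulli$(q)$ variables, so at least $qK/2$ occur except with probability $e^{-qK/8}$. In that case, the two processes end at the same point.

The conditional law of $\hat S$ is $Q_\theta+(\chi(\cdot-a)-\chi)\mathrm{Leb}$. By (7), it lies within a factor $e^{\pm BR}$ of $Q_\theta$, and hence of $Q'_{\hat\theta}$. In particular, $\hat\theta$ stays in $\mathcal C$. The same bound holds after averaging over all histories consistent with a given history of $\hat\theta$. Lemma 1, with $\mu=BR\sqrt K$, now compares $\hat\theta$ with the $F'$-chain. ∎

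We can now prove the theorem. Set $R=b_1\epsilon\sqrt{\eta/\log(2/\delta)}$ with $b_1$ small. The hypotheses make $R/\Delta$ and $R/(\eta\log\frac1{\eta\delta})$ larger than any prescribed constant. By Lemma 7, at any given time, the coupled runs are within distance $R$ except with probability $\delta/4$. For the horizons $m$ used below, the case $T\le m$ follows from Lemma 1, so assume $T>m$.

(a) Apply Lemma 8 to the pair of iterates at time $T-m$, and integrate over the coupling. For every event $A$,
$$\mathbb P(\theta_T\in A)\le e^\epsilon\,\mathbb P(\theta_T'\in A)+\delta/2+e^{-b/\eta}+\delta/4.$$
The step size condition gives $e^{-b/\eta}\le\delta/4$, and the roles of $F$ and $F'$ can be exchanged.

(b) Take $m=\lceil\eta^{-1}\log(e+\sqrt\eta/\tau)\rceil$. From two iterates within distance $R$ at time $T-m$, apply Lemma 1 to $y_{T-m},\dots,y_{T-1}$ followed by the noisy output. Along a common history, the gap shrinks by a factor $\lambda$ per step, so
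$$\mu^2\le\sum_{t<m}(\Delta+\beta\lambda^tR)^2+\frac{\lambda^{2m}R^2}{\tau^2}\le2m\Delta^2+\frac{BR^2}\eta\le\frac{\epsilon^2}{9\log(2/\delta)}.$$
Integrating over the coupling completes the proof. ∎

### C.2 Proof of Proposition 2

If $P,P'$ are $(\epsilon,\epsilon^2)$-close, then $|P-P'|\le(e^\epsilon-1)(P+P')+\rho$, for a measure $\rho\le P+P'$ of mass at most $2\epsilon^2$. By Cauchy-Schwarz, any statistic $X$ satisfies $|\mathbb EX-\mathbb E'X|\le C\epsilon(\mathbb EX^2+\mathbb E'X^2)^{1/2}$. Centering $X$ between its two means and using $\epsilon\le c$ gives
$$|\mathbb EX-\mathbb E'X|\le C\epsilon\sqrt{\operatorname{Var}X+\operatorname{Var}'X}.$$

For linear losses, the $v_t$ are i.i.d. Apply the inequality to $\langle u,\theta_T\rangle$, for a unit vector $u$. Since $1-\lambda^T\ge1/2$ and $\sum_j\eta^2\lambda^{2j}\le\eta$, the variable $V=\langle u,v_0\rangle$ satisfies
$$|\mathbb EV-\mathbb E'V|\le C\epsilon\sqrt\eta\,\sqrt{\operatorname{Var}V+\operatorname{Var}'V}.\tag8$$
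For the datasets $(0,\dots,0)$ and $(Lu,0,\dots,0)$, Lemma 4 bounds the left side below by $b(\mathcal C)L/n$. This proves the first claim.

For the unit ball, take a unit vector $e\perp u$. Let $n-1$ records equal $\frac n{n-1}re$, and let the last be $0$ or $Lu$. Then $V=Y/\sqrt{Y^2+Q^2}$, where $Y\sim N(s,1)$ with $s\in\{0,L/n\}$, and $Q$ is the norm of the component of $re+\xi$ orthogonal to $u$.

With $\bar r=r+\sqrt p$, we have $\mathbb EQ\ge c\bar r$, $\mathbb EQ^2\le\bar r^2$, and $\operatorname{Var}Q\le1$. In particular, $Q\asymp\bar r$ with probability at least $c$. For $s\in[0,1]$, it follows that
$$\partial_s\mathbb EV=\mathbb E\frac{Q^2}{(Y^2+Q^2)^{3/2}}\ge\frac c{\bar r},\qquad\mathbb EV^2\le\frac{4\mathbb EY^2}{(\mathbb EQ)^2}+\mathbb P\Big(Q<\frac{\mathbb EQ}2\Big)\le\frac C{\bar r^2}.$$
Substituting in (8) gives $L/n\le C\epsilon\sqrt\eta$. ∎

### C.3 Proof of Theorem 4

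Rescale so that $D=1$, and hence $v(y)=y/\|y\|$. We first show that two steps hide a sufficiently small displacement, using a Malliavin-type integration by parts.

**Lemma 9.** *We have $\mathrm{TV}(P_F^2(\theta),P_F^2(\theta'))\le C\Lambda^2\|\theta-\theta'\|^{1/3}$.*

*Proof.* Let $\Lambda_0=p+L+\beta$. Starting from $\theta$, let $f$ be the density of $(y_0,y_1)$ and set $W=\lambda v_0+v_1$, so that $\theta_2=\lambda^2\theta+\eta W$. By Pinsker's inequality, starting from $\theta'$ changes the law of $(y_0,y_1)$ by at most $\beta\|\theta-\theta'\|$ in total variation. It therefore suffices to prove $\mathrm{TV}(W,W+ta)\le C\Lambda_0^2t^{1/3}$ for unit vectors $a$ and $0<t\le1/64$.

Let $s$ be the sine of the angle between $v_0$ and $v_1$, and define
$$A=\frac{\langle a,v_1\rangle}{\lambda s^2}\big(v_1-\langle v_0,v_1\rangle v_0\big),\qquad X=\big(\|y_0\|A,\ \|y_1\|(a-\lambda A)\big).$$
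Since $A\perp v_0$ and $a-\lambda A\perp v_1$, the derivative of $W$ along $X$ is $a$.

Put $s_0=t^{1/3}$ and $\chi=\min\{1,(s/s_0-1)_+\}$. As functions of $(v_0,v_1)$, both $\chi A$ and $\chi a$ have norm at most $C/s_0$ and derivative at most $C/s_0^2$. Hence $|\operatorname{div}(\chi X)|\le Cp/s_0^2$. Differentiating the two Gaussian factors of $f$ gives, almost everywhere,
$$|\langle\chi X,\nabla\log f\rangle|\le\frac C{s_0}\big(\|y_0\|\|\xi_0\|+\|y_1\|\|\xi_1\|+\beta\|\xi_1\|\big).$$

Each of the two components of $f\chi X$ is locally Lipschitz in its own variable and has Gaussian decay. For smooth, compactly supported $\varphi$ with $|\varphi|\le1$, integration by parts therefore yields
$$|\mathbb E[\chi\,\partial_a\varphi(W)]|\le\int|\operatorname{div}(f\chi X)|\le\frac{C\Lambda_0^2}{s_0^2}.$$
Applying this to the translates of $\varphi$, we obtain
$$\mathrm{TV}(W,W+ta)\le\frac{C\Lambda_0^2t}{s_0^2}+\mathbb P(s<2s_0).$$

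Given $y_0$, choose a unit vector $w\perp v_0$, and let $y_1^\perp$ be the component of $y_1$ orthogonal to $w$. If $s<2s_0\le1/2$, then $|\langle w,y_1\rangle|\le4s_0\|y_1^\perp\|$. These two components are conditionally independent, so $\mathbb P(s<2s_0)\le Cs_0\mathbb E\|y_1\|\le C\Lambda_0s_0$. ∎

Now run two chains for the same $F$, from arbitrary points and with the same noise. Set $d_t=\theta_t'-\theta_t$ and $m=\lceil C_0\eta^{-1}\log\Lambda\rceil$, for a large absolute constant $C_0$. We claim that, with probability at least $1-\Lambda^{-2}$,
$$\|d_{2m}\|\le C\Lambda\lambda^{m/2}.\tag9$$
Given the claim, Lemma 9 and $\Lambda\ge8$ imply $\mathrm{mix}_F(2m+2)\le1/\Lambda$. By submultiplicativity, accuracy $\delta/8$ is reached within $C\eta^{-1}\log(\Lambda/\delta)$ steps. Lemma 2 then gives privacy under (2).

*Case (i).* We adapt the argument of Garber and Hazan [15]. Write $g=\nabla F(\theta_t)$, $\bar v=-g/\|g\|$, and $E_t=F(\theta_t)-F(\theta_*)$, where $\theta_*$ minimizes $F$ on $\mathcal C$. Then
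$$\langle g,\theta_t-\bar v\rangle\ge\max\Big\{E_t,\frac{\|g\|}2\|\theta_t-\bar v\|^2\Big\},\qquad\langle g,v_t-\bar v\rangle=\frac{\|g\|}2\|v_t-\bar v\|^2.$$
Also $\|v_t-\bar v\|\le2\|\xi_t\|/\|g\|$ and $\beta\eta\le\|g\|/4$. Smoothness gives
$$\begin{aligned}E_{t+1}&\le E_t+\eta\langle g,v_t-\theta_t\rangle+\beta\eta^2\big(\|v_t-\bar v\|^2+\|\theta_t-\bar v\|^2\big)\\&\le(1-\eta/2)E_t+3\eta\|\xi_t\|^2/r.\end{aligned}$$
Taking expectations and undoing the scaling proves (3).

With probability at least $1-\Lambda^{-2}$, we have $\|\xi_t\|\le Z:=C\sqrt{p+\log\Lambda}$ for all $t<2m$. On this event, since $E_0\le2L$ and $r\le L\le\Lambda$, both chains have $E_t\le8Z^2/r$ for $m\le t<2m$. The inequality $\|\nabla F(\theta_t)-\nabla F(\theta_*)\|^2\le2\beta E_t$ then places $y_t$ and $y_t'$ within $5\sqrt\kappa Z$ of $y_*=-\nabla F(\theta_*)$.

Let $J=\nabla v(y_*)$, and let $J_t$ average $\nabla v$ over $[y_t,y_t']$. The noise condition in (i) gives
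$$\|J\|\le1/r,\qquad\|J_t-J\|\le C\sqrt\kappa Z/r^2\le1/(4\beta).$$
Moreover, $\eta(\sqrt\kappa+1/2)^2\le9/16\le\lambda$. Since $d_{t+1}=\lambda d_t-\eta J_t(\nabla F(\theta_t')-\nabla F(\theta_t))$, Lemma 6 yields $\|d_{2m}\|_M\le\lambda^{m/2}\|d_m\|_M$. The condition number of $M$ is at most $4\kappa+1\le\Lambda$, which proves (9).

*Case (ii).* Anderson's inequality and the chi-squared lower tail bound show that, conditionally on the past, $\mathbb P(\|y_t\|\le\sqrt p/5)\le(\sqrt e/5)^p\le e^{-p}$. Thus, with probability at least $1-\Lambda^{-2}$, we have $\|y_t\|\ge2\eta\beta$ for all $t<2m$.

Let $H$ be the Hessian of $F$ and $u_t=v_t'-v_t$. Then $Hd_t=y_t-y_t'$ and $\langle Hd_t,u_t\rangle=-\frac12(\|y_t\|+\|y_t'\|)\|u_t\|^2$. In the seminorm defined by $H$,
$$\|d_{t+1}\|_H^2\le\lambda^2\|d_t\|_H^2+\eta\|u_t\|^2(\eta\beta-\lambda\|y_t\|)\le\lambda^2\|d_t\|_H^2.$$
It follows that $\|Hd_t\|\le2\beta\lambda^t$, and so $\eta\|u_t\|\le2\eta\|Hd_t\|/\|y_t\|\le2\lambda^t$. Iterating $d_{t+1}=\lambda d_t+\eta u_t$ gives $\|d_t\|\le2(t+1)\lambda^{t-1}$, which implies (9). ∎
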